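# ON THE BEST POSSIBLE NECESSARY CONDITIONS FOR UNIFORM CONVERGENCE OF KERNEL DENSITY ESTIMATES UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng Ping showed, for independent observations in $R^p$, that a kernel density estimate can be uniformly consistent only if $nh_n^p\to\infty$. We determine how much independence is needed to improve this condition. For bounded integrable kernels it remains necessary for identically distributed observations with arbitrary dependence. On the other hand, for every $k$ and every uniformly continuous density we construct a stationary, ergodic, $k$-wise independent sequence for which it is also sufficient, simultaneously for all $h_n\to0$ and all directly Riemann integrable kernels. If the observations from the $n$-th on are $k_n$-wise independent, with $k_n$ nondecreasing, $k_n=O(\log n)$ and $k_{n^2}=O(k_n)$, the best possible necessary condition is $nh_n^p/k_n\to\infty$.

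Consider random vectors $X_1,X_2,\dots$ in $R^p$, each with distribution $F$, and the estimate

$$\hat f_n(x)=\frac1{nh_n^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).\tag{1}$$

Throughout, $0<h_n\to0$, and the kernel $K$ is a bounded integrable Borel function, possibly of both signs, with $\int K=1$. What does the relation

$$\sup_x|\hat f_n(x)-g(x)|\to0,\tag{2}$$

for some real function $g$, require of $h_n$?

For independent observations, Schuster [1] and Chen (see [2]) proved in dimension one, under restrictions on $K$ and $h_n$, that $g$ must be a uniformly continuous density of $F$. Cheng [2] obtained this for all $p$ and all bounded integrable kernels when $nh_n^p\to\infty$, using only second and fourth moments. He also proved that $nh_n^p\to\infty$ is necessary for uniform consistency when $K\ge0$, and announced the same for kernels bounded below. For regular kernels the exact condition is the stronger one $nh_n^p/\log n\to\infty$ [3–5], and the random error has order $(\log(1/h_n)/nh_n^p)^{1/2}$ for regular bandwidths [6].

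We show that no fixed order of independence yields any improvement of Cheng's condition, even for stationary ergodic sequences, and we find the conditions that lie between his and the logarithmic one. Random variables are *$k$-wise independent* if any $k$ of them are independent. Given nondecreasing positive integers $k_n$, we say that $(X_i)$ has *order* $(k_n)$ if $X_n,X_{n+1},\dots$ are $k_n$-wise independent for every $n$. For the lower bounds we assume

$$k_n=O(\log n),\qquad k_{n^2}=O(k_n).\tag{3}$$

This allows constants, and growth like $\log\log n$ or $(\log n)^a$ with $0<a\le1$. An independent sequence has every order.

**Theorem 1.** *Let the joint distribution of the $X_i$ be arbitrary. If* (2) *holds in probability, then $g$ is a uniformly continuous density of $F$, and $nh_n^p\to\infty$.*

**Theorem 2.** *Let $(X_i)$ have an order $(k_n)$ satisfying* (3).

(i) *If* (2) *holds in probability, then $nh_n^p/k_n\to\infty$.*

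(ii) *If $F$ has a uniformly continuous density, $4\le k_n\le nh_n^p$ for large $n$, and $k_n=O(\log(1/h_n))$, then for some $c>0$*

$$P\Big(\sup_x|\hat f_n(x)-E\hat f_n(x)|\ge c\sqrt{k_n/(nh_n^p)}\Big)\to1 .$$

That these bounds cannot be improved follows from our main construction. A *box* is a product of $p$ bounded intervals of any type.

**Theorem 3.** *Let $F$ have a density bounded by $G$, and let $k\ge1$. There is a strictly stationary, ergodic, $k$-wise independent sequence $(X_i)_{i\in Z}$ with marginal $F$ such that, with probability one,*

$$\big|\#\{m<i\le m+n:X_i\in B\}-nF(B)\big|\le C_p\big(\sqrt{knGh^p}+k\big)\tag{4}$$

*for all $m\in Z$, $n\ge1$, $0<h\le1$ and all boxes $B$ with sides at most $h$. The constant $C_p$ depends only on $p$.*

We call $K$ a *box mixture* if $K(z)=\int1_B(z)\,\mu(dB)$ for a finite signed measure $\mu$ on the boxes with sides at most 1. Examples are the integrable functions of bounded variation on the line, and products of such functions of the $p$ coordinates. We call $K$ *directly Riemann integrable* if for every $\varepsilon>0$ there are integrable functions $K^-\le K\le K^+$, constant on the cubes of some grid, with $\int(K^+-K^-)<\varepsilon$.

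**Theorem 4.** *Let $F$ have a uniformly continuous density $f$, and let $k_n$ be nondecreasing positive integers. There is a sequence of order $(k_n)$ with marginal $F$, stationary and ergodic if $k_n$ is constant, for which the following hold on a single event of probability one.*

(i) *Relation* (2) *holds with $g=f$ for every directly Riemann integrable kernel and every $h_n\to0$ with $nh_n^p/k_n\to\infty$.*

(ii) *If $K$ is a box mixture, $h_n\le1$ and $nh_n^p\ge k_n$, then*

$$\sup_x|\hat f_n(x)-E\hat f_n(x)|\le C\sqrt{k_n/(nh_n^p)},$$

*where $C$ depends only on $p$, $K$ and $\sup f$.*

The closest predecessor of Theorem 3 known to us is due to Boppana, Håstad, Lee and Viola [7]. They showed that the sum of $n$ $k$-wise independent fair signs can be confined to a range of order $\sqrt{kn}$, and for $2\le k\le n$ to no range of smaller order. That result concerns one sum and one $n$, whereas (4) controls all time windows, locations and scales at once, with no logarithmic loss. Benjamini, Kozma and Romik [8] constructed an almost surely bounded walk with pairwise independent steps. Bradley and Pruss [9] constructed stationary $k$-wise independent sequences that violate the central limit theorem. In the opposite direction, Suzuki [10] shows that independence of logarithmic order suffices to reproduce the star discrepancy bound for independent points.

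We begin with four lemmas. The first gives the lower bounds, and the others prepare the construction. Lemma 2 is the known combination of duality and hypercontractivity (cf. [7, 11]). Multiplication of whole blocks by dependent signs, as in Lemma 3, occurs in [9], and repeated halving is a standard device of discrepancy theory [12].

We write $h=h_n$, $\lambda=nh^p$ and $\psi_h(x)=h^{-p}\psi(x/h)$. Positive constants $c,C$ may change from line to line. Probability spaces are complete, so the suprema above are measurable. A *dyadic cube* is a set $Q=2^{-l}(z+[0,1)^p)$ with $z\in Z^p$ and integer $l\ge0$, and $|Q|$ is its volume. Random signs are called *$k$-uniform* if they are fair and $k$-wise independent.

**Lemma 1.** *Let $F$ have a uniformly continuous density $f$, let $(X_i)$ have order $(k_n)$, and put $m=\lceil\sqrt n\,\rceil$. Suppose that $k_m\ge4$ and $\lambda\ge1$ for large $n$, and let $\ell=\min\{k_m,\lambda,\log(1/h)\}$. Then for some $c>0$*

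$$P\Big(\sup_x|\hat f_n(x)-E\hat f_n(x)|\ge c\sqrt{\ell/\lambda}\Big)\to1 .$$

*Proof.* Let $\xi_i(x)$ be $K((x-X_i)/h)$ minus its mean, and put

$$W=\sum_{i\le m}\xi_i,\qquad Z=\sum_{m<i\le n}\xi_i .$$

Fix a closed cube $D$ on which $f>0$, and denote averages over $D$ by $\langle\cdot\rangle$. Uniformly in $x$,

$$v(x)=E\xi_1(x)^2=h^p\Big(f(x)\int K^2+o(1)\Big),$$

so $ch^p\le v\le Ch^p$ on $D$ for large $n$.

Let $r=\max\{1,\lfloor\theta\ell\rfloor\}$, where $\theta\in(0,1/4]$ will be chosen below. Put $s=\sqrt{r\lambda}$ and $T=\langle Z^{2r}\rangle$. We have $r\le\lambda$ and $4r\le k_m$. Hence $ET$, $ET^2$ and $E\langle Z^{4r}\rangle$ are the same as for independent observations, and we assume independence while estimating them.

Let $Z'$ be an independent copy of $Z$. All terms in the expansion of $E(Z-Z')^{2r}$ are nonnegative. Keeping those in which $r$ indices occur twice each, we get on $D$

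$$EZ^{2r}\ge4^{-r}E(Z-Z')^{2r}\ge4^{-r}\binom{n-m}r(2r)!\,v^r\ge\Big(\frac{r(n-m)v}{e^2}\Big)^r.$$

Bernstein's inequality gives $\|Z(x)\|_{4r}\le C(\sqrt{r\lambda}+r)\le Cs$, and the same bound holds for $Z_0=Z-\xi_n$.

Replace $X_n$ by an independent copy $X_n'$, and let $T'$ be the new value of $T$. Then

$$|T-T'|\le2r\Big\langle\Big(\Big|K\Big(\frac{\cdot-X_n}h\Big)\Big|+\Big|K\Big(\frac{\cdot-X_n'}h\Big)\Big|\Big)\big(|Z_0|+2\sup|K|\big)^{2r-1}\Big\rangle .$$

Minkowski's inequality, applied conditionally on $X_n,X_n'$, gives $\|T-T'\|_2\le Crh^p(Cs)^{2r-1}$. The Efron–Stein inequality states that $\operatorname{Var}T\le\frac n2E(T-T')^2$. Since $nrh^p=s^2$, we obtain constants $0<c_1<C_1$, not depending on $\theta$, with

$$ET\ge(c_1s)^{2r},\qquad \operatorname{Var}T\le h^p(C_1s)^{4r},\qquad E\langle Z^{4r}\rangle\le(C_1s)^{4r}.$$

Return to the given sequence. As $r\le1+\theta\log(1/h)$, we can choose $\theta$ so that $(C_1/c_1)^{4r}=O(h^{-p/8})$. By the inequalities of Chebyshev and Markov, with probability tending to one,

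$$T\ge\tfrac12(c_1s)^{2r},\qquad\langle Z^{4r}\rangle\le h^{-p/4}(C_1s)^{4r}.$$

On this event, the Paley–Zygmund inequality on $D$ shows that $Z^{2r}\ge T/2$, and hence $|Z|\ge c_1s/2$, on a fraction of $D$ that is at least

$$\frac{T^2}{4\langle Z^{4r}\rangle}\ge ch^{3p/8}.$$

On the other hand, $\langle|W|\rangle\le Cmh^p$ always. So $|W|\ge c_1s/4$ on a fraction of $D$ that is at most $Cmh^p/s\le Ch^{p/2}$. For small $h$ it follows that $|Z+W|\ge c_1s/4$ somewhere. Divide by $\lambda$ and use $r\ge\theta\ell/2$. ∎

**Lemma 2.** *For any $a_1,\dots,a_R$ in a Euclidean space $R^M$ there is a $k$-uniform sign vector $\sigma$ that always satisfies*

$$|a_u\cdot\sigma|\le4\sqrt{k+\log R}\;|a_u|_2\qquad(1\le u\le R).$$

*Proof.* Let $S$ be the set of sign vectors satisfying these inequalities. Under the uniform measure, Hoeffding's inequality gives $P(S^c)\le2e^{-8k}<9^{-k}/4$.

Suppose that $S$ carries no $k$-uniform law. Then $0$ is outside the convex hull of the vectors $(\prod_{i\in A}\sigma_i)_{1\le\#A\le k}$, $\sigma\in S$. By separation, some polynomial $\pi$ of degree at most $k$ and mean zero is positive on $S$. Bonami's inequality $E\pi^4\le9^k(E\pi^2)^2$ [13, Ch. 9] and Hölder's inequality give $\|\pi\|_2\le3^k\|\pi\|_1$. But

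$$\|\pi\|_1=2E\pi^-\le2\|\pi\|_2P(S^c)^{1/2}<3^{-k}\|\pi\|_2,$$

a contradiction. ∎

We shall use Lemma 2 conditionally, together with the following observation.

(∗) Suppose that the signs $\eta_a$ are $k$-uniform conditionally on a random vector $\xi$. Form a new vector, each coordinate of which is a function of $\xi$ and of one prescribed $\eta_a$. Then any $k$ of its coordinates have the same joint law as if the $\eta_a$ were independent fair signs, independent of $\xi$.

Indeed, any $k$ of the $\eta_a$ are independent fair signs and are jointly independent of $\xi$.

**Lemma 3.** *Let $V\ge1$ and $\delta>0$. Let $\Delta_1(\sigma),\dots,\Delta_M(\sigma)$ be linear forms in disjoint finite sets of signs, whose coefficient vectors have Euclidean norm at most 1. Let $\mathcal D\subset[-1,1]^M$ have the following property: for every integer $b\ge2^k$ and every set of at most $b$ consecutive indices, $\mathcal D$ splits into at most $b^V$ classes, and two members of one class differ by at most $1/b$ at each of these indices.*

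*Then the signs have a $k$-uniform law under which, always, $|\Delta_i|\le C\sqrt k$ for all $i$, and*

$$\Big|\sum_id_i\Delta_i\Big|\le C\sqrt{k\beta}\,(1+b/k)^\delta\tag{5}$$

*whenever $b\ge1$ and $d\in\mathcal D$ has $\beta$ nonzero entries, all lying among $b$ consecutive indices. Here $C$ depends only on $V$ and $\delta$.*

*Proof.* For $t\ge0$ put $b_t=2^{k2^t}$, and cut the indices into consecutive *$t$-blocks* of length $b_t$, the last one possibly shorter. For a block $D$, let $S_D(d)=\sum_{i\in D}d_i\Delta_i$, and let $\beta_D(d)$ be the number of nonzero entries of $d$ in $D$. For each $t$-block we construct a $k$-uniform law of its signs under which

$$|\Delta_i|\le C_2\sqrt k\quad(i\in D),\qquad|S_D(d)|\le A_t\sqrt{\beta_D(d)}\quad(d\in\mathcal D).\tag{6}$$

Here $C_2\ge1$ depends only on $V$, and $A_{-1}=1$, $A_t=2C_2\sqrt{k2^t}\,A_{t-1}$.

Take the classes given by the hypothesis for $D$ and $b_t$. In each class choose a representative $d^*$ with the least value of $\beta_D$. We first arrange the first half of (6) and

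$$|S_D(d^*)|\le C_2\sqrt{k2^t}\,A_{t-1}\sqrt{\beta_D(d^*)}\quad\text{for all representatives }d^*.\tag{7}$$

For $t=0$ this follows from Lemma 2, applied to the at most $b_0+b_0^V$ forms $\Delta_i$ and $S_D(d^*)$.

For $t\ge1$, sample the $(t-1)$-blocks $D_a\subset D$ independently from their laws. By induction,

$$\sum_aS_{D_a}(d^*)^2\le A_{t-1}^2\beta_D(d^*).$$

Given the outcome, apply Lemma 2 to the at most $b_t^V$ forms $\sum_a\eta_aS_{D_a}(d^*)$ in new signs $\eta_a$. Multiply all signs belonging to $D_a$ by $\eta_a$. This gives (7) and leaves every $|\Delta_i|$ unchanged. The resulting signs are $k$-uniform by (∗).

If $d$ is in the class of $d^*$, then $|S_D(d)-S_D(d^*)|\le C_2\sqrt k$ and $\beta_D(d^*)\le\beta_D(d)$. So (7) implies (6) when $\beta_D(d)\ge1$. The case $\beta_D(d)=0$ is trivial.

Continue until one block contains all indices. Later steps change $S_D(d)$ only by a sign, so (6) holds for all blocks at once.

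Given $d$ and $b$ as in (5), take the least $t$ with $b\le b_t$. The support of $d$ meets at most two $t$-blocks, so the left side of (5) is at most $2A_t\sqrt\beta$. This proves (5) if $t=0$. If $t\ge1$, put $y=k2^t$. Then $b/k>2^{y/2}/k\ge2^{y/4-1}$, whereas $\log(A_t/A_0)\le C(\log y)^2$. Hence $A_t\le C\sqrt k\,(b/k)^\delta$. ∎

A *bisection* of a finite set $\mathcal P\subset R^p$ is a map $\epsilon:\mathcal P\to\{-1,1\}$ with sum zero. We write $\epsilon(A)=\sum_{x\in\mathcal P\cap A}\epsilon(x)$ and $N(A)=\#(\mathcal P\cap A)$.

**Lemma 4.** *Let $\mathcal P$ have $n=2^s$ points, $s\ge1$. There is a random bisection $\epsilon$ whose values at any $k$ or fewer points have the same joint law as for a uniformly chosen bisection, and which always has the following properties.*

(a) *$|\epsilon(Q)|\le C_p\sqrt{kN(Q)}$ for every dyadic cube $Q$.*

(b) *Suppose that $N(Q)\le\Lambda(nG|Q|+k)$ for all dyadic cubes $Q$, where $G>0$ and $\Lambda\ge1$. Then for every dyadic cube $Q$ and every box $B\subset Q$,*

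$$|\epsilon(B)|\le C_{p,\Lambda}\big(\sqrt{knG|Q|}+k\big).$$

*Proof.* Define $j_0$ by $k\le2^{j_0}<2k$. If $s\le j_0$, a uniformly chosen bisection will do. Assume $s>j_0$.

*The cells.* Order $R^p$ by enumerating the unit dyadic cubes and ordering each of them lexicographically according to its successive dyadic subcubes. Every dyadic cube is then an interval of this order. For $j_0\le j\le s$, cut $\mathcal P$ into consecutive runs of $2^j$ points, called *$j$-cells*.

Below level $j_0$ we split differently. For $j=j_0,\dots,1$, divide each $j$-cell $I$ into two equal parts $I',I''$, the $(j-1)$-cells, so that

$$|\#(B\cap I')-\#(B\cap I'')|\le C_p\sqrt{j2^j}\quad\text{for all boxes }B.$$

To see that this is possible, pair the points of $I$ and separate each pair at random. Boxes have at most $(2^j+1)^{2p}$ traces on $I$, so Hoeffding's inequality and a union bound apply. On every level, list the cells so that the descendants of each cell are consecutive.

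For any $j$-cell $I$, $1\le j\le s$, with halves $I',I''$, and any set $A$, put

$$d_A(I)=2^{-j}\big(\#(A\cap I')-\#(A\cap I'')\big),\qquad\Delta_I=\epsilon(I')-\epsilon(I'').$$

Expansion in the Haar basis gives, for every bisection,

$$\epsilon(A)=\sum_{j=1}^sH_j(A),\qquad H_j(A)=\sum_{j\text{-cells }I}d_A(I)\Delta_I.\tag{8}$$

For boxes we have $|d_B(I)|\le\rho_j$, where $\rho_j=1$ for $j>j_0$ and $\rho_j=C_p2^{-j/4}$ for $j\le j_0$. Taking $C_p\ge1$, we have $\rho_j\ge2^{-k}$.

We check that on each level the vectors $d_B/\rho_j$ satisfy the hypothesis of Lemma 3, with $V$ depending only on $p$. Consider the points in at most $b$ consecutive $j$-cells, where $b\ge2^k$. A box is an intersection of $2p$ half-spaces. Classify it by the number of these points in each half-space, rounded down to a multiple of $2^j/(2pb^2)$. There are at most $(2pb^3+1)^{2p}\le b^V$ classes. Half-spaces with the same direction are nested, so two boxes of one class differ on at most $2^jb^{-2}$ of the points. Their vectors $d_B/\rho_j$ therefore differ by at most $b^{-2}2^k\le1/b$ on these cells.

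*The bisection.* Start with a uniformly chosen bisection, and modify it for $j=s,s-1,\dots,1$ in turn. At step $j$, match the halves of every $j$-cell by a fixed bijection. To each matched pair $(x,y)$ attach a sign $\sigma_{xy}$, and exchange $\epsilon(x)$ and $\epsilon(y)$ if $\sigma_{xy}=-1$. The new value of $\Delta_I$ is

$$\sum_{(x,y)\text{ in }I}\sigma_{xy}\,(\epsilon(x)-\epsilon(y)),$$

a linear form of norm at most $2^{(j+1)/2}$. Conditionally on the current bisection, choose the signs by Lemma 3 with $\delta=1/(8p)$.

The law of a uniformly chosen bisection is invariant under fixed exchanges. Hence, by (∗), each step preserves the joint laws at $k$ points. Later steps act inside the halves of the $j$-cells and do not alter their $\Delta_I$. So the final bisection satisfies, for all $j$,

$$|\Delta_I|\le C_p\sqrt{k2^j},\qquad|H_j(B)|\le C_p\,\rho_j\sqrt{k2^j\beta_j}\,(1+b_j/k)^\delta,\tag{9}$$

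whenever $d_B$ is nonzero on $\beta_j$ of the $j$-cells, all lying among $b_j$ consecutive ones.

*Proof of* (a). Let $A$ be the union of the $j_0$-cells contained in $Q$. It omits at most $\min\{N(Q),4k\}\le2\sqrt{kN(Q)}$ points of $\mathcal P\cap Q$. The coefficients $d_A(I)$ vanish on levels $j\le j_0$. On each other level at most two are nonzero, and these are bounded by $\min\{1,2^{-j}N(Q)\}$. By (8) and (9), $|\epsilon(A)|\le C_p\sqrt{kN(Q)}$.

*Proof of* (b). Constants may now depend on $p$ and $\Lambda$. Put $w=nG|Q|$. If $w<2k$, then $|\epsilon(B)|\le3\Lambda k$. Let $w\ge2k$, so that $N(Q)\le2\Lambda w$. We sum (8) over three ranges of levels.

First, $\sum_I|d_B(I)|\le2\Lambda w2^{-j}$ on level $j$. So the levels with $2^j>w$ contribute at most $C\sqrt{kw}$.

Next let $2^{j_0}\le2^j\le w$. Call a cell or a cube *cut* if it meets both $B$ and its complement. Let $q$ be the least power of 2 with $q^p\ge w2^{-j}$. Starting from $Q$, subdivide every cut cube dyadically, stopping when the side is $1/q$ times that of $Q$. At relative side $1/u$ at most $2pu^{p-1}$ cubes are cut. Thus $Q$ is partitioned into at most $Cq^{p-1/2}$ cubes.

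Each cube of this partition that meets $B$ either lies in $B$ or has the smallest size. In the first case, being an interval of the order, it meets at most two cut $j$-cells. In the second case it holds at most $\Lambda(2^j+k)\le2\Lambda2^j$ points, and so meets at most $2\Lambda+2$ cells of level $j$. Consequently

$$\#\{\text{cut }j\text{-cells}\}\le C(w2^{-j})^{1-4\delta}.\tag{10}$$

Only cut cells have $d_B\ne0$, and we may take $b_j\le Cw2^{-j}$. For $j>j_0$, (9) and (10) give

$$|H_j(B)|\le C\sqrt{k2^j}\,(w2^{-j})^{1/2-\delta}=C\sqrt{kw}\,(2^j/w)^\delta .$$

These terms have sum at most $C\sqrt{kw}$.

Finally let $j\le j_0$. By (10) at level $j_0$, we have $\beta_j\le C2^{j_0-j}(w/k)^{1-4\delta}$, and we may take $b_j\le Cw$. Then (9) gives

$$|H_j(B)|\le C2^{-j/4}k\,(w/k)^{1/2-\delta}\le C2^{-j/4}\sqrt{kw}.$$

These terms also have sum at most $C\sqrt{kw}$. ∎

**Proof of Theorem 1.** Along a subsequence, (2) holds almost surely, so $g$ is bounded and Borel. For continuous $\varphi$ with compact support,

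$$\int\varphi\hat f_n=\frac1n\sum_{i=1}^n\int\varphi(X_i+hz)K(z)\,dz .$$

These variables are uniformly bounded, their means tend to $\int\varphi\,dF$, and they tend to $\int\varphi g$ in probability. Thus $g$ is a density of $F$.

Given $\varepsilon>0$, fix $n$ such that $A=\{\sup|\hat f_n-g|\le\varepsilon\}$ has positive probability. The conditional laws of $X_1,\dots,X_n$ given $A$ are absolutely continuous. Let $q$ be the average of their densities. Then $E(\hat f_n(x)\mid A)=K_h*q(x)$ is within $\varepsilon$ of $g(x)$ for every $x$. The convolution of a bounded function with an integrable one is uniformly continuous. Hence $g$ is uniformly continuous, and being integrable it vanishes at infinity.

Choose a bounded continuous density $\phi$ with $\phi(0)>0$ whose Fourier transform is supported in a compact set $S$ on which $\hat K\ne0$. A dilated product of Fejér kernels will serve. By Wiener's lemma there is $u\in L^1$ with $\hat u\hat K=1$ on $S$. Then $\psi=\phi*u$ satisfies $\int\psi=1$ and $\psi*K=\phi$, the latter everywhere by continuity. The estimate (1) with kernel $\phi$ is therefore $\tilde f_n=\psi_h*\hat f_n$, and

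$$\sup|\tilde f_n-g|\le\|\psi\|_1\sup|\hat f_n-g|+\sup|\psi_h*g-g|\to0\quad\text{in probability.}$$

For each $\varepsilon>0$ the open set $\{0<g<\varepsilon\}$ is nonempty, so $P(g(X_1)<\varepsilon)>0$. For all large $n$ this event meets $\{\sup|\tilde f_n-g|<\varepsilon\}$. On the intersection,

$$\phi(0)/\lambda\le\tilde f_n(X_1)<2\varepsilon .$$

Thus $\lambda\to\infty$. ∎

**Proof of Theorem 2.** With $m=\lceil\sqrt n\,\rceil$, (3) gives $k_n\le k_{m^2}\le Ck_m$. Under the hypotheses of (ii) we therefore have $\ell\ge ck_n$, and Lemma 1 gives the assertion.

For (i), Theorem 1 settles the case of bounded $k_n$. It also shows that $g$ is a uniformly continuous density of $F$, so $E\hat f_n\to g$ uniformly, and that $\lambda\to\infty$. Let $k_n\to\infty$, and suppose that $\lambda=O(k_n)$ along a subsequence. Along it $\lambda=O(\log n)$, so $\log(1/h)\sim p^{-1}\log n$, and hence $\ell\ge c\lambda$. Lemma 1 now contradicts (2). ∎

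**Proof of Theorem 3.** A box with sides at most $h\le1$ meets at most $2^p$ dyadic cubes with side in $[h,2h)$. It suffices to prove (4) for boxes $B$ contained in a dyadic cube $Q$, with $|Q|$ in place of $h^p$.

*A starting set.* For each $L$ there is a set $\mathcal P_L$ of $2^L$ points whose empirical measure $F_L$ satisfies

$$|F_L(Q)-F(Q)|\le2^{-L}\quad\text{for all dyadic cubes }Q.\tag{11}$$

Indeed, assign to the dyadic cubes half-open intervals $I(Q)\subset[0,1)$ of length $F(Q)$, so that the intervals of the unit cubes partition $[0,1)$ and those of the children of $Q$ partition $I(Q)$. Choose $l$ with $G2^{-lp}\le2^{-L}$. Put one point in each cube of side $2^{-l}$ whose interval contains a multiple of $2^{-L}$. For cubes of at least this size, (11) follows by counting multiples. For smaller cubes, both measures lie in $[0,2^{-L}]$. By (11), $F_L\to F$ weakly.

*Ordering it.* Bisect $\mathcal P_L$ by Lemma 4. Give the first half of the indices $1,\dots,2^L$ to the points with $\epsilon=1$, and the second half to the others. Bisect both parts in the same way, conditionally independently, and continue. This gives an ordering $Y_1,\dots,Y_{2^L}$ of $\mathcal P_L$. By induction on the size of the set, any $k$ or fewer given points receive given indices with the same probability as in a uniformly random ordering. So any $k$ of the $Y_i$ form a sample without replacement from $\mathcal P_L$.

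Put $N_J(A)=\#\{i\in J:Y_i\in A\}$. Let $J_s\subset J_{s+1}\subset\dots\subset J_L$ be dyadic blocks of indices, $J_u$ having length $2^u$, and let $\epsilon_u$ be the bisection used on $J_u$. Then

$$N_{J_{u-1}}(A)=\tfrac12\big(N_{J_u}(A)\pm\epsilon_u(A)\big).\tag{12}$$

By Lemma 4(a),

$$\sqrt{N_{J_{u-1}}(Q)}\le2^{-1/2}\Big(\sqrt{N_{J_u}(Q)}+C_p\sqrt k\Big).$$

Iterating this and using (11), we find $\Lambda$, depending only on $p$, such that

$$N_{J_s}(Q)\le\Lambda(2^sG|Q|+k)\tag{13}$$

for all dyadic blocks and cubes. Hence Lemma 4(b) applies to every bisection used. For a box $B\subset Q$, (12) now gives

$$|N_{J_s}(B)-2^sF_L(B)|\le\sum_{u>s}2^{s-u}|\epsilon_u(B)|\le C_p\big(\sqrt{k2^sG|Q|}+k\big).\tag{14}$$

Let $s_0\ge0$ be the least integer with $2^{s_0}G|Q|\ge k$, and let $L\ge s_0$. Any interval $J$ of $n$ indices is a disjoint union of dyadic blocks of length at least $2^{s_0}$, at most two of each length, and of at most two remainders, each inside a block of length $2^{s_0}$. On the blocks the square root in (14) dominates, and the bounds sum geometrically. Remainders occur only if $s_0\ge1$. In that case $2^{s_0}G|Q|<2k$, so by (11) and (13) they contribute at most $C_pk$. Therefore

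$$|N_J(B)-nF_L(B)|\le C_p\big(\sqrt{knG|Q|}+k\big).\tag{15}$$

*Stationarity.* Let $\tau$ be an independent uniform index, and consider the stationary sequence $(Y_{\tau+i})_{i\in Z}$, with indices taken modulo $2^L$. Since $F_L\to F$, these laws are tight on $(R^p)^Z$. Let $(X_i)$ be a weak subsequential limit. It is stationary and $k$-wise independent, with marginal $F$.

A fixed window wraps around with probability tending to zero, and the boundary of a box is $F$-null. So (15) passes to the limit, with $F$ in place of $F_L$, for each fixed window, $Q$ and $B$. It then holds almost surely for all windows, all $Q$ and all boxes $B\subset Q$ with rational vertices. The indicator of any box in $Q$ is a pointwise limit of indicators of such boxes. This proves (4).

*Ergodicity.* Carry out the construction with $2k$ in place of $k$, which changes only $C_p$. Let $\varphi$ be a bounded measurable function of $k$ coordinates. Shifts of $\varphi$ that are far enough apart are independent, so its ergodic averages tend to $E\varphi$ in $L^2$. Thus almost every ergodic component gives $\varphi$ the mean $E\varphi$. Apply this to a countable family that determines all $k$-dimensional distributions. Almost every component is then $k$-wise independent with marginal $F$, and almost every component satisfies (4). Any component with both properties proves the theorem. ∎

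**Proof of Theorem 4.** The density $f$ is bounded; put $G=\sup f$. For $j\ge0$ take mutually independent sequences $(X_i^{(j)})$ from Theorem 3 with $k=2^j$. Set $X_i=X_i^{(j)}$ on the interval of indices where $2^{j-1}<k_i\le2^j$. The resulting sequence has order $(k_n)$, and it is stationary and ergodic if $k_n$ is constant.

Let $\nu_n=\sum_{i\le n}\delta_{X_i}-nF$. Summing (4) over the $j$ with $2^j<2k_n$, we get, on one event of probability one,

$$|\nu_n(B)|\le C_p\big(\sqrt{k_nnGh^p}+k_n\big)$$

for all $n$, all $h\le1$ and all boxes with sides at most $h$. For a box mixture $K$, whatever its integral,

$$|\hat f_n(x)-E\hat f_n(x)|=\frac1\lambda\Big|\int\nu_n(x-hB)\,\mu(dB)\Big|\le C_p\|\mu\|\Big(\sqrt{\frac{Gk_n}\lambda}+\frac{k_n}\lambda\Big).\tag{16}$$

This proves (ii).

For (i), take $K^\pm$ as in the definition of direct Riemann integrability. They are box mixtures, and the corresponding estimates satisfy

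$$\hat f_n^-\le\hat f_n\le\hat f_n^+,\qquad E\hat f_n^+-E\hat f_n^-\le G\varepsilon .$$

By (16), $\limsup_n\sup_x|\hat f_n-E\hat f_n|\le G\varepsilon$. Since $\varepsilon$ is arbitrary and $E\hat f_n\to f$ uniformly, (i) follows. ∎

**Note.** The sequence in Theorem 4 depends on $F$ and $(k_n)$, but not on the kernel or the bandwidths. The restriction $k_n=O(\log n)$ in Theorem 2(i) cannot be dropped, because $nh_n^p/\log n\to\infty$ suffices for independent observations and regular kernels. We do not assert Theorem 4(i) for every bounded integrable kernel, nor that the rate in Theorem 4(ii) is optimal when $k_n\le3$.
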